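\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CD}{\mathcal D}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Unif}{Unif}

\title{Distributional Regularization and the Role of Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
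A distributional regularizer scores probability distributions over a hypothesis class, and the associated learner selects the lowest-scoring distribution that fits the training data. \citet{ADDST25} state that when the distribution of unlabeled data is known, every finite learning problem with a bounded metric loss has such a learner whose expected error is within a factor of 2 of optimal. Their argument uses a zero-sum game, Bayesian learners, and relative entropy.

We give a short proof of the full theorem that needs none of these. The key fact is that any rule which assigns to each version space a distribution of \emph{full support} is induced by a regularizer, given by a one-line formula. Rounding an optimal learner, with ties broken at random, loses strictly less than a factor of 2, and the slack pays for full support. The proof also avoids a false step in the original argument, namely that Bayesian learners are closed under convex combinations.
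\end{abstract}

\section{Introduction}

This note concerns a question about the form of optimal learners.

\begin{quote}
\begin{center}
\emph{Why does regularization suffice for near-optimal learning\\ once the distribution of unlabeled data is known?}
\end{center}
\end{quote}

Some learnable multiclass problems have no \emph{proper} learner, that is, no successful learner whose outputs stay in the hypothesis class $\CH$ \citep{DS14}. \citet{ADDST25} study this issue in the \emph{distribution-fixed} model, where the learner is told the marginal distribution $\CD$ of the unlabeled data. Their main theorem (Theorem~3.9 there\footnote{We follow the numbering of the arXiv version. The paper's comparison of sample complexities and its impossibility results are separate from this theorem, and we do not revisit them.}) says that every finite problem then has a randomized proper learner that is optimal up to a factor of 2 and is governed by a \emph{distributional regularizer}. Properness alone follows by rounding an optimal learner's output to the nearest hypothesis. The content of the theorem is that the choices made on different samples can all come from minimizing one function.

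The original argument obtains this function from a prior. It sets up a game between learner and adversary, shows that posterior sampling is an approximate best response, and applies the minimax theorem to get a mixture of Bayesian learners. It then collapses the mixture to one Bayesian learner, which it identifies as a minimizer of relative entropy. We know of no other proof. Moreover, the collapsing step (their Lemma~3.8) is false, as Appendix~\ref{app:mixtures} shows with three hypotheses.

We observe that the choices on different samples need no coordination at all. Suppose that a learner's output depends only on the set of consistent hypotheses, and gives each of them positive probability. Then its support reveals that set, and a regularizer can reward large supports and penalize any departure from the prescribed output (Lemma~\ref{lem:support}). It remains to find a good learner of this kind. We round an optimal learner and mix in a little of the uniform distribution on the consistent hypotheses. Breaking ties at random makes the rounding bound strict, so the final factor is 2 with no additive loss (Theorem~\ref{thm:main}).

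These two statements make up the entire proof. Afterwards we record two supplements that the theorem does not ask for: the regularizer can be made convex and continuous, and a separate argument shows that a relative entropy also works.

\subsection{Related Work}

\paragraph{Learning with a known marginal.}
Learning under a fixed marginal goes back to \citet{BI91}. \citet{DS11} analyze it through a zero-sum game in the binary case, and \citet{DP26} study which of its guarantees can be matched without knowing the marginal. The closest work to ours is \citet{ADDST25}, to whom the theorem and the notion of distributional regularization are due. Our rounding step adapts their Observation~3.5, which they credit to Tosca Lechner. We round only to consistent hypotheses, and we first pool all samples that have the same set of consistent hypotheses. This pooling is the classical device of conditioning on a sufficient statistic \citep{Blackwell47}.

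\paragraph{Regularization and revealed preference.}
That choices can be explained by a single objective when the preferences they reveal have no cycles is a basic principle in economics \citep{Richter66}. For randomized choice explained by an objective on distributions, see \citet{Machina85}, \citet{FIS15}, and \citet{CDOR19}. In learning theory, \citet{ADSSTW26} characterize the consistent learners representable by classical regularization through acyclicity. They also show that classical regularization can fail on properly learnable classes; they and \citet{Hou26} independently show that local regularization can fail on learnable ones. Lemma~\ref{lem:support} is an easy instance of the acyclicity principle, since strict inclusion of supports has no cycles. We claim no novelty for the principle. Our contribution is to see that it applies here, and at no cost in the constant.

\section{Preliminaries}

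\subsection{Notation}

For a nonempty finite set $Z$, we write $\Delta(Z)$ for the probability distributions on $Z$ and $\Unif(Z)$ for the uniform one. The support of $P$ is $\supp P$. For $V \subseteq Z$, we identify $\Delta(V)$ with $\{P \in \Delta(Z) : \supp P \subseteq V\}$. The bracket $[E]$ is 1 if the statement $E$ holds and 0 otherwise.

\subsection{Learning Theory}

A \textbf{finite learning problem} consists of a finite domain $\CX$, a finite label set $\CY$, a nonempty class $\CH \subseteq \CY^\CX$, and a metric loss $\ell \colon \CY \times \CY \to [0,1]$. A sample $S = ((x_1,y_1),\dots,(x_n,y_n))$ is generated by drawing the $x_i$ independently from a marginal $\CD \in \Delta(\CX)$ and labeling them with a target $h \in \CH$.

A distribution-fixed learner knows $\CD$ and sees $n$, so it can be specified separately for each pair $(\CD,n)$. We fix this pair and omit it from the notation. A (randomized) \textbf{learner} is then a map $A \colon (\CX \times \CY)^n \to \Delta(\CY^\CX)$, and it is \textbf{proper} if its values lie in $\Delta(\CH)$. The error of a predictor $f$ against the target $h$ is
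\[ d(f,h) = \E_{x \sim \CD} \ell\big(f(x),h(x)\big). \]
The function $d$ is a pseudometric on $\CY^\CX$ with values in $[0,1]$.

The \textbf{version space} of $S$ is $V(S) = \{h \in \CH : h(x_i) = y_i \text{ for all } i\}$. Let $w(S) = \prod_{i} \CD(x_i)$. Under the target $h$, the sample $S$ has probability $w(S)$ if $h \in V(S)$ and probability 0 otherwise. The \textbf{expected error} of $A$ against $h$ is therefore
\begin{equation}\label{eq:risk}
R(A,h) = \sum_{S \,:\, h \in V(S)} w(S) \E_{f \sim A(S)} d(f,h).
\end{equation}
Samples with empty version space never occur, and we ignore them. The \textbf{optimal expected error} is
\[ \OPT = \min_A \max_{h \in \CH} R(A,h), \]
where $A$ ranges over all learners, proper or not. The minimum exists because the learners form a finite product of simplices, on which $R(\cdot,h)$ is continuous.

\begin{definition}[\citealp{ADDST25}]\label{def:srm}
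A \textbf{distributional regularizer} is any map $\psi \colon \Delta(\CH) \to \R_{\geq 0}$. We call $B$ a \textbf{distributional structural risk minimizer (SRM)} for $\psi$ if, on every sample $S$,
\[ B(S) \in \argmin_{P \in \Delta(V(S))} \psi(P). \]
\end{definition}

Since $\ell$ is a metric, $\Delta(V(S))$ consists of exactly those $P \in \Delta(\CH)$ with zero expected training loss, which is how the constraint was originally phrased. \citet{ADDST25} evaluate such a learner under the worst choice among minimizers. Our minimizers will be unique. As in their proof, the regularizer is chosen after $\CD$ and $n$ are fixed and before the sample is drawn.

\section{Distributional Regularization Through Full Support}

We first show that full support is enough for a rule to come from a regularizer.

\begin{lemma}\label{lem:support}
For each nonempty $V \subseteq \CH$, let $P_V$ be a distribution with $\supp P_V = V$. Define
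\[ \psi(P) = |\CH \setminus \supp P| + \big[P \neq P_{\supp P}\big]. \]
Then for each $V$, the unique minimizer of $\psi$ on $\Delta(V)$ is $P_V$.
\end{lemma}

\begin{proof}
If $P \in \Delta(V)$, then $\psi(P) \geq |\CH \setminus V|$. Equality holds exactly when $\supp P = V$ and $P = P_V$.
\end{proof}

We can now prove the theorem.

\begin{theorem}[Distributional regularization]\label{thm:main}
For every finite learning problem, marginal $\CD$, and sample size $n$, there is a randomized proper learner $B$ with
\[ \max_{h \in \CH} R(B,h) \leq 2 \cdot \OPT. \]
Moreover, $B$ is a distributional SRM for a regularizer that has a unique minimizer on each $\Delta(V(S))$.
\end{theorem}

\begin{proof}
Let $A$ attain $\OPT$. Group the samples by version space: for nonempty $V \subseteq \CH$ and $h \in V$, set
\[ w_V = \sum_{S \,:\, V(S) = V} w(S), \qquad\quad c_V(h) = \sum_{S \,:\, V(S) = V} w(S) \E_{f \sim A(S)} d(f,h). \]
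By \eqref{eq:risk} and the triangle inequality, respectively,
\begin{equation}\label{eq:facts}
\sum_{V \ni h} c_V(h) \leq \OPT \quad (h \in \CH), \qquad\quad w_V\, d(g,h) \leq c_V(g) + c_V(h) \quad (g,h \in V).
\end{equation}
Let $M_V \subseteq V$ be the set of minimizers of $c_V$. For $\eta \in [0,1]$, let $B_\eta$ be the proper learner that answers each sample with version space $V$ by
\[ P_V = (1-\eta) \Unif(M_V) + \eta \Unif(V). \]
For every $\eta > 0$, Lemma~\ref{lem:support} supplies the required regularizer. It remains to choose $\eta > 0$ so that
\[ R(B_\eta,h) = \sum_{V \ni h} \; \E_{g \sim P_V} w_V\, d(g,h) \]
is at most $2 \cdot \OPT$ for all $h$. If $\OPT = 0$, then every term vanishes by \eqref{eq:facts} and any $\eta$ will do. So assume $\OPT > 0$.

We claim that whenever $h \in V$,
\begin{equation}\label{eq:strict}
\E_{g \sim \Unif(M_V)} w_V\, d(g,h) \leq 2\, c_V(h), \qquad \text{with strict inequality if } c_V(h) > 0.
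\end{equation}
Indeed, each $g \in M_V$ satisfies $w_V\, d(g,h) \leq c_V(g) + c_V(h) \leq 2\,c_V(h)$. If $h \notin M_V$, the second inequality is strict. If $h \in M_V$, the outcome $g = h$ has positive probability and contributes 0.

Now sum \eqref{eq:strict} over $V \ni h$. If some $c_V(h)$ is positive, then \eqref{eq:facts} gives $R(B_0,h) < 2 \cdot \OPT$. Otherwise $R(B_0,h) = 0 < 2 \cdot \OPT$. Since $d \leq 1$, we have $R(B_\eta,h) \leq R(B_0,h) + \eta$. As $\CH$ is finite, any sufficiently small $\eta > 0$ works for all $h$ at once.
\end{proof}

\begin{remark}
The bound holds for each marginal separately, against the best learner for that marginal. Taking the supremum over $\CD$ gives the same factor for worst-case performance over all marginals. The factor does not depend on the sizes of $\CX$, $\CY$, or $\CH$.
\end{remark}

The proof of the theorem is complete. We close the section with two comments on the shape of the regularizer.

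\paragraph{Convex regularizers.}
The function $\psi$ of Lemma~\ref{lem:support} is discontinuous, which Definition~\ref{def:srm} allows. The same learner is also induced by
\[ \widetilde\psi(P) = \min\Big\{ \sum_W \lambda_W\, |\CH \setminus W| \;:\; \lambda \geq 0,\ \sum_W \lambda_W P_W = P \Big\}, \]
where $W$ ranges over the nonempty subsets of $\CH$. This linear program is feasible because $P_{\{h\}}$ is the point mass at $h$. Its value is thus a convex, continuous, piecewise linear function of $P \in \Delta(\CH)$. If $P \in \Delta(V)$, then any feasible $\lambda$ sums to 1 and puts weight only on subsets of $V$. Hence $\widetilde\psi(P) \geq |\CH \setminus V|$, with equality exactly when $\lambda_V = 1$ is feasible, that is, when $P = P_V$.

\paragraph{Bayesian learners.}
The argument of \citet{ADDST25} aims at more than their theorem states, namely a learner that samples from a posterior and is regularized by relative entropy. Our learner need not have that form. The stronger conclusion is nonetheless true, despite the failure of their Lemma~3.8. Appendix~\ref{app:bayes} derives it from \eqref{eq:facts} and Brouwer's fixed-point theorem.

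\section{Conclusion}

The distributional regularization theorem follows from the triangle inequality and a count of support sizes. The proof also shows how little Definition~\ref{def:srm} restricts a learner: every rule that maps version spaces to distributions over them is arbitrarily close to a distributional SRM with unique minimizers. Like the original argument, ours is an existence proof and makes no claim of computational efficiency. It would be interesting to know when the regularizer can be evaluated efficiently, and what should replace full support for uncountable classes.

\appendix

\section{Supplementary proofs}

Nothing in this appendix is used to prove Theorem~\ref{thm:main}. The \textbf{Bayesian learner} with prior $Q \in \Delta(\CH)$ answers the sample $S$ with the posterior $Q(\,\cdot \mid V(S))$.

\subsection{Mixtures of Bayesian learners need not be Bayesian}\label{app:mixtures}

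Lemma~3.8 of \citet{ADDST25} asserts that a convex combination of Bayesian learners is the Bayesian learner for the same combination of their priors. In fact it need not be Bayesian for any prior.

Take $\CX = \{1,2,3\}$, $\CY = \{0,1\}$, and $\CH = \{h_1,h_2,h_3\}$ with $h_i(x) = [x = i]$. The one-point sample $(i,0)$ has version space $\CH \setminus \{h_i\}$. Average the three Bayesian learners with priors $\frac17(4,2,1)$, $\frac17(1,4,2)$, and $\frac17(2,1,4)$. On the version space $\{h_i,h_{i+1}\}$, with indices modulo 3, the average selects $h_i$ with probability
\[ \frac13\Big(\frac23 + \frac23 + \frac15\Big) = \frac{23}{45} > \frac12. \]
A prior $Q$ with these posteriors would satisfy $Q(h_1) > Q(h_2) > Q(h_3) > Q(h_1)$, which is impossible.

\subsection{A single prior nevertheless suffices}\label{app:bayes}

We use Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\R^k$ to itself has a fixed point. The first estimate below sharpens the posterior-sampling bound of \citet[Lemma~3.10]{ADDST25} when measured against $\OPT$. The fixed-point map is the logit response familiar from \citet{MP95}.

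\begin{proposition}
In Theorem~\ref{thm:main}, one may take $B$ to be Bayesian for a prior $Q$ of full support, with regularizer $\psi(P) = \KL(P \,\|\, Q)$.
\end{proposition}

\begin{proof}
Let $Q$ have full support. For $P \in \Delta(V)$ we have
\[ \KL(P \,\|\, Q) = \KL\big(P \,\|\, Q(\,\cdot \mid V)\big) - \log Q(V), \]
so the posterior is the unique minimizer of $\psi$ on $\Delta(V)$. With $w_V$ and $c_V$ as in the proof of Theorem~\ref{thm:main}, the expected error of the Bayesian learner against $h$ is
\[ r_h(Q) = \sum_{V \ni h} \sum_{g \in V} \frac{Q(g)}{Q(V)}\, w_V\, d(g,h) \in [0,1]. \]
If $\OPT = 0$, this vanishes by \eqref{eq:facts}, so assume $\OPT > 0$. Let $k = |\CH|$. Dropping the zero terms with $g = h$ and applying \eqref{eq:facts} gives
\begin{align*}
\sum_h Q(h)\, r_h(Q)
&\leq \sum_V \sum_{\substack{g,h \in V \\ g \neq h}} \frac{Q(g)Q(h)}{Q(V)} \big(c_V(g) + c_V(h)\big) \\
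&= 2 \sum_V \sum_{h \in V} Q(h) \Big(1 - \frac{Q(h)}{Q(V)}\Big) c_V(h) \\
&\leq 2 \cdot \OPT \sum_h Q(h)\big(1 - Q(h)\big) \;\leq\; 2\Big(1 - \frac1k\Big) \OPT.
\end{align*}
The last line uses $Q(V) \leq 1$ and $\sum_h Q(h)^2 \geq 1/k$.

Set $\beta = k^2/(2 \cdot \OPT)$ and $T(Q)(h) = e^{\beta r_h(Q)} / \sum_g e^{\beta r_g(Q)}$. Then $T$ maps the nonempty compact convex set $\{Q \in \Delta(\CH) : Q(h) \geq e^{-\beta}/k \text{ for all } h\}$ continuously into itself. Let $Q$ be a fixed point, and let $r^* = \max_h r_h(Q)$. Then $Q(h) \leq e^{-\beta(r^* - r_h(Q))}$ for each $h$. Since $t e^{-\beta t} \leq 1/\beta$ for $t \geq 0$,
\[ r^* - \sum_h Q(h)\, r_h(Q) = \sum_h Q(h) \big(r^* - r_h(Q)\big) \leq \frac{k}{\beta} = \frac{2 \cdot \OPT}{k}. \]
Adding the two estimates yields $r^* \leq 2 \cdot \OPT$.
\end{proof}

\end{document}
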